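# Minimax rates for ordered jittered samples: wider jitter can lower the risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet estimators for random designs often discard the sampling times and keep only the ordered responses. We find the best rate that any such estimator can achieve from $n$ noiseless samples of a Hölder function, when each grid point is displaced by a uniform jitter $m$ grid steps wide. The case $m=1$ is the usual jittered design and $m=2n$ is the uniform design. Let $\kappa=3$ if $m$ is an integer and $\kappa=2$ if $m$ is bounded away from the integers. In these two cases, the minimax integrated squared error has order $(m/n^2)^\alpha$ for smoothness $\alpha\le1$, and order
$$\min\{m/n^2,\ (m^2/n^3)^{2\alpha/(2\alpha+1)},\ (m^\kappa/n^2)^{2\alpha/(\alpha+1)}\}$$
for $\alpha>1$. Thus widening the jitter by half a grid step can reduce the risk by a power of $n$. For $m=1$ and $\alpha>1$, we also find the rate under Gaussian errors of known level whose correlation matrix is well conditioned.

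*Key words and phrases.* Correlated errors, jitter, minimax lower bound, nonregular estimation, perturbed lattice.

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is sampled at random times $t_{(1)}<\dots<t_{(n)}$, giving
$$y_i=f(t_{(i)})+\sigma e_i,\qquad i=1,\dots,n.\tag{1.1}$$
We call an estimator $\hat f$ *order-based* if it uses $y_1,\dots,y_n$ but not the times. Such estimators arise by necessity when timing errors go unrecorded, and by choice when a fast transform for equispaced data is applied. We judge them by the integrated mean squared error $E\|\hat f-f\|_2^2$.

Cai and Brown (1999) showed that order-based wavelet shrinkage is nearly minimax for a uniform design, independent errors and Hölder smoothness at least $1/2$. Porto, Morettin, Percival and Aubin (2016) treated correlated errors and jittered designs. Their main theorem bounds the cost of a general design through the first two moments of its order statistics. They single out the noiseless case for its connection with antialiasing (Dippé and Wold, 1985). They also ask about other random designs, and conjecture that other thresholding rules may improve their rates.

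We determine how far their design bound can be improved by any order-based method, along a family of designs joining the jittered design to the uniform one. For rough functions or very wide jitter, no improvement in order is possible. Otherwise the bound can be beaten, and the amount depends on whether the jitter width is a whole number of grid steps. The main step is a lower bound, which requires measuring how much information about a smooth deformation survives when a jittered grid is sorted.

Unrecorded jitter has been studied since Balakrishnan (1962). Weller and Goyal (2011) compute Cramér–Rao bounds for finite-dimensional signals under Gaussian jitter, and Proksch, Bissantz and Holzmann (2020) study nonparametric regression with Berkson errors on a fixed design. In these models each response stays attached to its nominal grid point. Kumar (2013) considers sorted samples, but of a bandlimited signal under the uniform design. It is also well known that sharp edges in an additive error density give faster rates (Korostelev and Tsybakov, 1993; Meister and Reiß, 2013). Our noiseless exponent for $m=1$ is the one that this theory suggests for errors of width $1/n$, although here the error law depends on $f$ and degenerates at its critical points.

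The closest work on the role of integer widths is that of Klatt, Kim and Torquato (2020). They show that the Bragg peaks of a uniformly perturbed lattice vanish at those widths, an effect they call cloaking, and that higher correlations can still reveal the lattice. Yakir (2020) recovers a lattice from its perturbation when the peaks do not vanish. Neither paper measures the statistical information that cloaking leaves. We determine its order, and we know of no earlier minimax rates for the designs between the two extremes.

Section 2 introduces the designs and the earlier bound. Section 3 states the results and Section 4 discusses their scope. The proofs are in Section 5.

## 2 Designs and the two-moment bound

We use the Hölder classes of Cai and Brown (1999). For $\alpha\le1$, $f\in\Lambda^\alpha(M)$ means that $|f(x)-f(y)|\le M|x-y|^\alpha$. For $\alpha>1$, it means that $|f'|\le M$ and $|f^{(r)}(x)-f^{(r)}(y)|\le M|x-y|^{\alpha-r}$, where $r$ is the largest integer below $\alpha$. Put $s(\alpha)=\min(\alpha,1)$.

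### 2.1 From the jittered design to the uniform design

Let $1\le m\le 2n$, and let $U_1,\dots,U_n$ be independent and uniform on $[-1/2,1/2]$. The *design of width $m$* consists of the points
$$t_k=\frac{k-1/2+mU_k}{n},\qquad k=1,\dots,n,$$
reflected at $0$ or $1$ if they leave $[0,1]$, and then sorted. For $m=1$ there is one uniform point in each grid interval, as in Porto et al. (2016). For $m=2n$ the $t_k$ are independent and uniform on $[0,1]$.

The errors in (1.1) are independent of the design. We write
$$R(n,m,\sigma)=\inf_{\hat f}\sup_{f\in\Lambda^\alpha(M)}E\|\hat f-f\|_2^2,$$
where the infimum is over order-based estimators. These may depend on $m,\sigma,\alpha$ and $M$.

### 2.2 The earlier bound

In Theorem 1 of Porto et al. (2016), the design contributes a multiple of
$$\frac1n\sum_{i=1}^n\{E(t_{(i)}-i/n)^2\}^{s(\alpha)}.$$
By Lemma 1 below, their bound for noiseless samples becomes
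$$R(n,m,0)=O\big((m/n^2)^{s(\alpha)}\big).\tag{2.1}$$
Their Corollary 5 records the rate $n^{-s(\alpha)}$ for both $m=1$ and $m=2n$. We compare our results with (2.1), which is the stronger statement.

## 3 Minimax rates for order-based estimators

The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants, for all sufficiently large $n$.

**Theorem 1.** *Fix $\alpha,M>0$ and $\rho\in(0,1/2]$, and let $1\le m\le2n$. Suppose either that $m$ is an integer, and put $\kappa=3$, or that its distance from the integers is at least $\rho$, and put $\kappa=2$. If $\alpha\le1$, then $R(n,m,0)\asymp(m/n^2)^\alpha$. If $\alpha>1$, then*
$$R(n,m,0)\asymp\min\left\{\frac m{n^2},\ \Big(\frac{m^2}{n^3}\Big)^{\frac{2\alpha}{2\alpha+1}},\ \Big(\frac{m^\kappa}{n^2}\Big)^{\frac{2\alpha}{\alpha+1}}\right\}.\tag{3.1}$$
*The constants depend only on $\alpha,M,\rho$. The lower bounds remain valid after adding errors that are independent of the design and have any joint law not depending on $f$.*

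The three terms correspond to three ways of using the data. The first comes from placing $y_i$ at the $i$th grid point, and the second from local averaging. The third comes from locating the edges of the jitter intervals. For noninteger $m$, the intensity of the design jumps by $1/m$ at an edge. For integer $m$ these jumps cancel, but the expected rank of a sample point still jumps by $1/m$. Ranks fluctuate on the scale $\sqrt m$, which accounts for the additional factor $m$. The lower bound shows that no other feature of the data improves the order.

**Corollary 1 (When the two-moment bound is sharp).** *Under the conditions of Theorem 1, let $\alpha>1$ and put*
$$m_3=n^{\frac{\alpha-1}{4\alpha+1}},\qquad m_2=n^{\frac{\alpha-1}{2\alpha}},\qquad m_*=n^{\frac{2\alpha-2}{2\alpha-1}}.$$
*The minimum in (3.1) is the third term for $m\le m_\kappa$, the second for $m_\kappa\le m\le m_*$, and the first for $m\ge m_*$. In particular, (2.1) has the minimax order if and only if $m/m_*$ is bounded away from zero.*

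The noiseless rate of Porto et al. for the uniform design is therefore optimal for every $\alpha$. For their jittered design, the optimal rate is $n^{-2\alpha}$ when $\alpha\le1$ and $n^{-4\alpha/(\alpha+1)}$ when $\alpha>1$.

**Corollary 2 (Wider jitter can lower the risk).** *Let $\alpha>1$, and let $m\le n^{(\alpha-1)/(4\alpha+1)}$ be a positive integer. Then*
$$\frac{R(n,m,0)}{R(n,m+\frac12,0)}\asymp m^{2\alpha/(\alpha+1)}.$$

When built from the same $U_k$, these two designs have order statistics that differ by at most a quarter of a grid step, and (2.1) gives them the same rate. For example, take $\alpha=2$ and $m=\lfloor n^{1/9}\rfloor$. The bound (2.1) is $n^{-17/9}$ for both designs. The minimax rates are $n^{-20/9}$ for width $m$ and $n^{-64/27}$ for width $m+1/2$.

For the usual jittered design, we can also follow the rate as correlated noise is added.

**Theorem 2.** *Fix $\alpha>1$, $M>0$ and $\Gamma\ge1$. Let $(e_1,\dots,e_n)$ be centered Gaussian with unit variances, and suppose that its covariance matrix has all eigenvalues in $[1/\Gamma,\Gamma]$. Then, uniformly in $0\le\sigma\le1$,*
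$$R(n,1,\sigma)\asymp\Big(\frac{\sigma^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+\Big(\frac{\sigma}{n^2}\Big)^{\frac{2\alpha}{2\alpha+1}}+n^{-\frac{4\alpha}{\alpha+1}}.\tag{3.2}$$
*The constants depend only on $\alpha,M,\Gamma$, and the upper bound is attained without knowledge of the correlations.*

The assumption covers stationary errors with summable covariances and a positive spectral density, such as an AR(1) process. The middle term dominates for $n^{-2\alpha/(\alpha+1)}\le\sigma\le n^{-1}$. The bound of Porto et al. never falls below order $n^{-2}$, whereas (3.2) does so as soon as $\sigma=o(n^{-(\alpha+1)/(2\alpha)})$.

Linear methods cannot reach the noiseless rate.

**Proposition 1.** *Let $\alpha>1$, $m=1$ and $\sigma=0$. For large $n$, every order-based estimator that is affine in $y_1,\dots,y_n$ has maximal risk at least $c\,n^{-6\alpha/(2\alpha+1)}$ over $\Lambda^\alpha(M)$, where $c=c(\alpha,M)>0$.*

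## 4 Summary and discussion

Theorems 1 and 2 give the largest improvement in rate that any change of thresholding rule, or any other order-based method, could bring to the bounds considered here. Corollary 2 shows that the size of the displacements does not by itself determine the cost of ignoring a design.

Our estimators use the uniform law of the jitter and the values of $m,\sigma,\alpha,M$. They are built to attain the rates, and we do not claim that they are practical or that a thresholding rule can match them. Widths that approach an integer without being equal to it are not covered. For $m>1$ with noise, we prove only a lower bound.

## 5 Proofs

We measure position in grid steps. Put $X_k=nt_k$, $\xi_k=k-1/2$ and $F(x)=f(x/n)$. We call $k$ the *label* of $X_k$ and $\xi_k$ its *center*. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. There are two settings:

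- **(N)** The noiseless setting of Theorem 1, with $I(u)=\max\{u^2/m^2,\ u/m^\kappa\}$.
- **(G)** The Gaussian setting of Theorem 2, with $m=1$ and $I(u)=u^2/(u+n\sigma+n^2\sigma^2)$.

In both,
$$\theta I(u)\le I(\theta u)\le\theta^2I(u)\qquad(\theta\ge1).\tag{5.1}$$
For $\alpha>1$, define $b$ and $\varepsilon$ by
$$\varepsilon=(b/n)^\alpha,\qquad b\,I(n\varepsilon)=1.\tag{5.2}$$
In (N), $n\varepsilon=\min\{m/\sqrt b,\ m^\kappa/b\}$, so $\varepsilon^2$ is the smaller of the last two terms in (3.1). In (G), $b(n\varepsilon)^2=n\varepsilon+n\sigma+n^2\sigma^2$. Comparing the left side with each term on the right shows that $\varepsilon^2$ has the order (3.2) and that $b\ge n^{(\alpha-1)/(\alpha+1)}$. In both settings, for large $n$, we have $1\le b\le n$ and hence $\varepsilon\ge m/n^2$.

We use the metrics $H$ and $D$ given by
$$H^2(p,q)=\int(p^{1/2}-q^{1/2})^2,\qquad D^4(p,q)=\int(p^{1/4}-q^{1/4})^4.$$
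The function $(t^{1/4}-1)^4$ is convex, since its derivative is $(1-t^{-1/4})^3$. Hence $D^4$, like $H^2$, is jointly convex and does not increase under Markov kernels. We also use the inequalities of Hoeffding, Bernstein and Rosenthal, the bounded differences inequality and Gaussian concentration (Boucheron, Lugosi and Massart, 2013).

Reflection maps each $j-1/2$, $j\in\mathbb Z$, to the center of a label $\bar j\in\{1,\dots,n\}$. On $[0,n]$, the density of $X_k$ is
$$p_k(x)=m^{-1}\#\{j\in\mathbb Z:\bar j=k,\ |x-j+1/2|<m/2\}.\tag{5.3}$$
Its support is an interval of length between $m/2$ and $m$, on which $1/m\le p_k\le2/m$.

The *breakpoints* $j-1/2\pm m/2$ are at least $\rho$ apart. They are symmetric about $0$ and $n$, so they cut $[0,n]$ into *cells* of length at least $\rho/2$. Every $p_k$ is constant on each cell. The intensity $\lambda=\sum_kp_k$ has period one and mean one, and takes the values $\lfloor m\rfloor/m$ and $\lceil m\rceil/m$. In particular, $|\log\lambda|\le2/m$, and $\lambda=1$ for integer $m$.

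**Lemma 1.** *We have $|X_{(i)}-\xi_i|\le m/2$ and $E(X_{(i)}-\xi_i)^2\le Cm$. If $2m\le\xi_i\le n-2m$, then $X_{(i)}$ depends only on the $X_k$ with $|k-i|\le m$, and $EX_{(i)}=\xi_i$.*

**Proof.** The first claim follows from $|X_k-\xi_k|\le m/2$. The number of points in $[0,x]$ has mean within one of $x$. It is a sum of independent indicators, at most $m+1$ of which are nondegenerate. Hoeffding's inequality gives
$$\Pr(|X_{(i)}-\xi_i|>z+2)\le2e^{-2z^2/(m+1)},$$
and hence the second claim. Under the last condition, $X_{(i)}$ is the median of the points with $|k-i|\le m$. None of these is reflected, so their median is symmetric about $\xi_i$. □

For the next three lemmas, work in (N) and fix an interval $J\subset[0,n]$ of length at most $m$. Let $\mathcal K(J)$ be the set of labels centered within $2m$ of $J$, and let $L\le6m$ be its size. Let $W$ be the joint density of these $L$ points listed in random order. Define $W_k$ in the same way with label $k$ omitted. For $x\in J$ and $z\in[0,n]^{L-1}$,
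$$W(x,z)=\frac{\lambda(x)}L\,\Pi_x(z),\qquad\text{where }\ \Pi_x=\sum_k\frac{p_k(x)}{\lambda(x)}W_k.\tag{5.4}$$

We first show that it is hard to tell which label is missing. The device of hiding one point among identically distributed ones is borrowed from Feldman, McMillan and Talwar (2021).

**Lemma 2.** *If the supports of $p_k$ and $p_l$ meet $J$, then $D(W_k,W_l)\le Cm^{-1/2}$.*

**Proof.** We may assume that $k\ne l$ and $m\ge24$. For a density $p$, let $[p]$ be the law, in random order, of the points with labels in $\mathcal K(J)\setminus\{k,l\}$ together with one independent point from $p$. Thus $W_k=[p_l]$ and $W_l=[p_k]$.

A *window* is an interval $V\subset[0,n]$ of length $m/4$, all of whose points are within $2m$ of $J$. Let $q_V$ be its uniform density. We claim that
$$D^4([p],[q_V])\le Cm^{-2}\quad\text{for every density }p\le4q_V.\tag{5.5}$$
At least $m/8$ labels other than $k,l$ are centered in $V$, and each has density at least $q_V/4$. Generate each of these points from $q_V$ with probability $1/4$, and from its residual law otherwise.

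Condition on which points come from $q_V$, say $N$ of them, and on all the other labeled points. Those $N$ points and the extra point, in random order, have density
$$Z=\frac1{N+1}\sum_{i=1}^{N+1}\frac{p}{q_V}(x_i)$$
with respect to $q_V^{\otimes(N+1)}$. Under this product law,
$$E(Z^{1/4}-1)^4\le E(Z-1)^4\le C(N+1)^{-2}.$$
Since $N$ is binomial with at least $m/8$ trials and success probability $1/4$, we have $E(N+1)^{-2}\le Cm^{-2}$. Convexity gives (5.5).

If two windows overlap in at least half their length, apply (5.5) to the uniform density on their intersection. Any two windows are joined by a chain of boundedly many such overlaps. Thus $D([q_V],[q_{V'}])\le Cm^{-1/2}$ for all windows $V,V'$.

Finally, cut the support of $p_k$ into four equal parts. The conditional density on each part is at most $4q_V$ for some window $V$, and the same holds for $p_l$. The triangle inequality and convexity finish the proof. □

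**Lemma 3.** *If $x,x'\in J$ lie in adjacent cells, then $H^2(\Pi_x,\Pi_{x'})\le Cm^{-3}$.*

**Proof.** We may assume that $m\ge4$. Let $k,l$ be as in Lemma 2, write $D=D(W_k,W_l)$, and let $0\le\eta\le2/m$. On $\{W_k\le2W_l\}$ we have
$$(W_k-W_l)^2/W_l\le CW_l^{1/2}(W_k^{1/4}-W_l^{1/4})^2.$$
On the complement, $|W_k-W_l|\le C(W_k^{1/4}-W_l^{1/4})^4$. Using $(\sqrt{a+t}-\sqrt a)^2\le\min(t^2/a,|t|)$ and the Cauchy–Schwarz inequality, we obtain
$$H^2\big(W_l,(1-\eta)W_l+\eta W_k\big)\le C(\eta^2D^2+\eta D^4)\le Cm^{-3}.\tag{5.6}$$

By (5.3), $\Pi_x$ is the average of $W_k$ over a multiset of at least $\lfloor m\rfloor$ labels. Crossing a breakpoint adds at most one element to this multiset and removes at most one. Let $\bar\Pi$ be the average over the elements retained. Each of $\Pi_x$ and $\Pi_{x'}$ has the form $(1-\eta)\bar\Pi+\eta W_k$ with $\eta\le2/m$. By convexity and (5.6), each is within squared Hellinger distance $Cm^{-3}$ of $\bar\Pi$. □

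For any interval $J\subset[0,n]$, let $\mathcal D(u,J)$ be the set of increasing $C^1$ bijections $\varphi$ of $[0,n]$ that are the identity outside $J$ and satisfy
$$|\varphi(x)-x|\le u,\qquad|\varphi'(x)-1|\le u/m.$$
Such a map acts coordinatewise on lists of points. We write $\varphi W$ for the image of the law $W$.

**Lemma 4.** *If $|J|\le m$, $u\le\rho/2$ and $\varphi\in\mathcal D(u,J)$, then $H^2(\varphi W,W)\le CmI(u)$.*

**Proof.** Since $H$ is invariant under bijections, we may compare $W$ with $\varphi^{-1}W$. For $x\in[0,n]^L$, put
$$\bar\lambda(x)=\prod_i\lambda(x_i),\qquad G=(W/\bar\lambda)^{1/2},\qquad S(x)=\sum_ih(x_i),$$
where $h=\log\{\varphi'\cdot(\lambda\circ\varphi)/\lambda\}$. Both $|\log\lambda|$ and $|h|$ are at most $C/m$, so $\bar\lambda\asymp1$ and $|S|\le C$. The square root of the density of $\varphi^{-1}W$ is $G(\varphi x)\bar\lambda(x)^{1/2}e^{S(x)/2}$. Therefore
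$$H^2(\varphi W,W)\le C\int S^2W+C\int\{G(\varphi x)-G(x)\}^2dx.\tag{5.7}$$

*First integral.* Let $J^*$ be the set of $t\in J$ separated from $\varphi(t)$ by a breakpoint. Its measure is at most $Cmu$. We have $\lambda\circ\varphi=\lambda$ outside $J^*$, and everywhere if $m$ is an integer. Hence
$$\int h^2\le C\frac{u^2}m+C\,\mathbf 1\{\kappa=2\}\frac um\le CmI(u)\le C.$$
The function $h$ vanishes outside $J$, and on $J$ the $L$ points have total intensity $\lambda$. Independence gives $\operatorname{Var}S\le\int h^2\lambda$. A change of variables gives $\int(e^h-1)\lambda=0$, so $|ES|=|\int h\lambda|\le C\int h^2$. Thus $ES^2\le CmI(u)$.

*Second integral.* Move the coordinates one at a time. With $z^i=(\varphi x_1,\dots,\varphi x_{i-1},x_{i+1},\dots,x_L)$, the symmetry of $G$ gives
$$G(\varphi x)-G(x)=\sum_i\Delta_i,\qquad\Delta_i=G(\varphi x_i,z^i)-G(x_i,z^i).$$
If $\Delta_j\ne0$, then $x_j\in J^*$, and both $x_j$ and $\varphi x_j$ are within $u$ of a breakpoint. Let $N(z)$ count the coordinates of $z$ within $u$ of a breakpoint. For each $i$, at most $1+N(z^i)$ of the $\Delta_j$ are nonzero. Consequently
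$$\Big(\sum_i\Delta_i\Big)^2\le\sum_i\{1+N(z^i)\}\Delta_i^2.$$
Change variables to $(x_i,z^i)$ in the $i$th term. The Jacobian factor is at most $(1-u/m)^{-L}\le C$. By (5.4), $G(t,z)^2=\Pi_t(z)/\{L\prod_j\lambda(z_j)\}$ for $t\in J$. The second integral in (5.7) is therefore at most
$$C\int_{J^*}\int\{1+N(z)\}\Big(\sqrt{\Pi_{\varphi t}(z)}-\sqrt{\Pi_t(z)}\Big)^2dz\,dt.$$
The squared difference is constant in $z$ on each product of cells, and the average of $N$ over any such product is at most $CLu$. For $t\in J^*$, the points $t$ and $\varphi t$ lie in adjacent cells. Lemma 3 now gives the bound
$$C(1+mu)\cdot mu\cdot m^{-3}=C(u/m^2+u^2/m)\le CmI(u).\qquad\square$$

Let $\mu$ be the law of the unlabeled set $\{X_1,\dots,X_n\}$.

**Lemma 5.** *In setting (N), let $B\ge m$ and $0<u\le m/2$. Let $v$ be a $C^2$ function on $\mathbb R$, supported in an interval $J\subset[0,n]$ of length at most $B$, with $|v^{(j)}|\le um^{-j}$ for $j=0,1,2$. Then $\varphi=\mathrm{id}+v$ satisfies*
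$$H^2(\varphi\mu,\mu)\le CBI(u).$$

**Proof.** We first prove the bound for every $\varphi\in\mathcal D(u,J)$ with $u\le u_1$, where $u_1\le1$ is a small constant. Take a smooth partition of unity $(\pi_j)$, with $\pi_j$ supported in $J_j=[jm/2,jm/2+m]$ and $|\pi_j'|\le C/m$. Put
$$\varphi_q=\mathrm{id}+(\varphi-\mathrm{id})\sum_{j\bmod 11<q}\pi_j,\qquad q=0,\dots,11.$$
The map $\varphi_{q-1}^{-1}\circ\varphi_q$ is a composition of at most $CB/m$ maps in the classes $\mathcal D(Cu,J_j\cap[0,n])$, with all $j$ in one residue class modulo 11.

The corresponding label sets $\mathcal K(J_j\cap[0,n])$ are disjoint, and a point can fall in $J_j$ only if its label belongs to the corresponding set. The maps thus act on independent subconfigurations. Since $H^2$ is subadditive over products, Lemma 4 gives
$$H^2(\varphi_q\mu,\varphi_{q-1}\mu)=H^2(\varphi_{q-1}^{-1}\varphi_q\mu,\mu)\le CBI(u).$$
The triangle inequality over the eleven steps proves the bound.

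Now let $v$ be as in the statement, with $u>u_1$. Put $N=\lceil4u/u_1\rceil$ and $\psi_j=\mathrm{id}+jv/N$. The bounds on $v,v',v''$ give $\psi_{j-1}^{-1}\circ\psi_j\in\mathcal D(4u/N,J)\subset\mathcal D(u_1,J)$. Since $I(u_1)\le m^{-2}$, the first part yields
$$H(\varphi\mu,\mu)\le CN\sqrt B/m\le Cu\sqrt B/m.\qquad\square$$

The next lemma takes the place of Lemma 5 in setting (G).

**Lemma 6.** *Let $X$ be uniform on $[0,1]$, let $Z$ be an independent standard normal variable, and let $\nu\ge0$. If $|v|,|v'|\le u$, then the laws of $X+\nu Z$ and $X+v(X)+\nu Z$ satisfy $H^2\le Cu^2/(u+\nu+\nu^2)$.*

**Proof.** For $u\le1/4$, the variable $X+v(X)$ has density $1+O(u)$ on an interval whose ends are within $u$ of $0$ and $1$. This gives $H^2\le Cu$, a bound that is trivial for larger $u$. Conditioning on $X$ gives $H^2\le Cu^2/\nu^2$. It remains to prove $H^2\le Cu^2/\nu$ when $u\le\nu\le1$, and we may again assume that $u\le1/4$.

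Replacing $X+v(X)$ by a uniform variable on the same interval costs at most $Cu^2$ in $H^2$. Let $\phi_\nu$ be the density of $\nu Z$. Let $g$ be its convolution with the uniform density on $[a,a']$, where $1/2\le a'-a\le3/2$. Then
$$\partial_ag=\{g-\phi_\nu(\cdot-a)\}/(a'-a).$$
Also, $g$ is at least $c\nu$ times the average of $\phi_\nu(\cdot-x)$ over $x\in[a,a+\nu/2]$. Jensen's inequality gives
$$\int\frac{\phi_\nu(y-a)^2}{g(y)}dy\le\frac C\nu\sup_{|x-a|\le\nu/2}\int\frac{\phi_\nu(y-a)^2}{\phi_\nu(y-x)}dy\le\frac C\nu.$$
The Fisher information for $a$, and likewise for $a'$, is therefore at most $C/\nu$. Moving each end by at most $u$ costs at most $Cu/\sqrt\nu$ in $H$. □

We turn to the upper bounds, in either setting. Let $\alpha>1$ and suppose that $b\ge K_1m$ for a large constant $K_1$. Fix an interval $A\subset[0,n]$ of length between $b$ and $2b$, and let $\|\cdot\|$ be the supremum norm on $A$.

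Say that $F$, with $f\in\Lambda^\alpha(M)$, *fits* a polynomial $P$ if
$$\|F-P\|\le K_0\varepsilon,\qquad\|F'-P'\|\le K_0\varepsilon/b.$$
Take a maximal $\varepsilon$-separated set of polynomials of degree at most $r$. By Taylor's theorem and Markov's inequality for polynomials, $K_0$ can be chosen so that every $F$ fits one of them. Discard those that no $F$ fits, and call the remaining set $\mathcal N$. Since $\varepsilon/b\le1/n$, all $P\in\mathcal N$ have $\|P'\|\le C/n$.

**Lemma 7.** *There is a constant $K_2$ with the following property. If $P,Q\in\mathcal N$ and $d=\|P-Q\|\ge K_2\varepsilon$, then some test between "$F$ fits $P$" and "$F$ fits $Q$" has both error probabilities at most $C_p(\varepsilon/d)^p$, for every integer $p\ge1$.*

**Proof.** Assume that $\|P'\|\ge\|Q'\|$, and put
$$a=\|P'\|+\varepsilon/b\le C/n,\qquad u=d/a.$$
Under either hypothesis,
$$\|F'\|\le Ca,\qquad\|F'-P'\|+\|Q'-P'\|\le Cd/b=Cau/b.\tag{5.8}$$
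The middle third of $A$ contains an interval $A'$ of length at least $cb$ on which
$$|P-Q|\ge c_1d,\qquad|P'|\ge c_1\|P'\|.$$
Indeed, by compactness, the supremum of $|(P-Q)P'|$ on the middle third is at least $cd\|P'\|$. By Markov's inequality, half of this lower bound holds on an interval of length $cb$. If $P'=0$, use $P-Q$ alone. Choose $K_1$ so that $|A'|\ge12m$, and $K_2$ so that $K_0\varepsilon\le c_1d/6$.

By (5.1) and (5.2), $bI(nd)\ge d/\varepsilon$. Since $a\le C/n$, it suffices to obtain errors at most $C_p\{bI(u)\}^{-p}$ in (N), and at most
$$C\exp\{-cbd^2/(ad+a\sigma+\sigma^2)\}\tag{5.9}$$
in (G). Below, $\gamma$ is a sufficiently small constant.

*Step 1: averaging.* Let $\bar y$ be the mean of the $y_i$ with $\xi_i\in A'$. The derivative $f'$ is Hölder of order $\min(\alpha-1,1)$ with a bounded constant; for $\alpha>2$ this follows by interpolation between the two conditions defining the class. Lemma 1 gives
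$$|EF(X_{(i)})-F(\xi_i)|\le C(\sqrt m/n)^{\min(\alpha,2)}\le C\varepsilon,$$
because $\sqrt m\le b$ and $\varepsilon\ge m/n^2$. Thus $E\bar y$ is within $C\varepsilon$ of the mean of the $P(\xi_i)$ or of the $Q(\xi_i)$, according to the hypothesis. These two means differ by at least $c_1d$. Test at their midpoint, increasing $K_2$ if necessary.

At most $Cb$ labels affect $\bar y$. Changing one $X_k$ moves the sorted vector by at most $m$ in $\ell_1$, and hence moves $\bar y$ by at most $Cam/b$. The Gaussian part of $\bar y$ has variance at most $C\sigma^2/b$. By the bounded differences inequality, the errors are at most
$$4\exp\{-cbd^2/(a^2m^2+\sigma^2)\}.$$
This suffices in (N) if $u\ge\gamma m^{2-\kappa}$, and in (G) if $d+\sigma\ge\gamma a$.

In the remaining cases $u<\gamma$, so $\|P'\|\ge a/2$. By (5.8), the functions $P',Q',F'$ have a common sign on $A'$ and absolute values of order $a$. After changing signs and exchanging $P$ and $Q$ if needed, we may assume that these derivatives are positive and that $Q>P$ on $A'$.

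*Step 2: points near an edge.* Work in (N), with $u<\gamma m^{2-\kappa}$, so that $I(u)=u/m^\kappa$. Let $\beta$ range over the breakpoints $\xi_k-m/2$ in the middle third of $A'$. Their number is of order $b$. Let $Y_\beta$ be the middle third of $[P(\beta),Q(\beta)]$, and put
$$Z_\beta=\{x\in A':F(x)\in Y_\beta\}.$$
This is an interval of length comparable to $u$. It lies in $(\beta,\beta+Cu)$ if $F$ fits $P$, and in $(\beta-Cu,\beta)$ if $F$ fits $Q$. For small $\gamma$ we have $Cu\le\rho/2$, so the $Z_\beta$ are disjoint and each lies in a cell adjacent to $\beta$.

Call $(i,\beta)$ a *hit* if $|\xi_i-\beta|\le m$ and $y_i\in Y_\beta$. Hits are observable. By Lemma 1, $(i,\beta)$ is a hit exactly when $X_{(i)}\in Z_\beta$.

*Step 3: noninteger width.* At each $\beta$, the intensity jumps from $\lambda_-=\lfloor m\rfloor/m$ to $\lambda_+=\lceil m\rceil/m$. From (5.8) and $\|P''\|\le Ca/b$ we get
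$$|Z_\beta|=\{1+O(u/b)\}\,|Y_\beta|/P'(\beta).$$
The number $\Sigma=\sum_\beta|Y_\beta|/P'(\beta)$ is known and has order $bu$. The number of hits has mean $\lambda_\pm\Sigma\{1+O(\gamma/m)\}$, with the plus sign if $F$ fits $P$ and the minus sign if $F$ fits $Q$.

For small $\gamma$, the threshold $(\lambda_++\lambda_-)\Sigma/2$ separates these means with margin $\Sigma/(4m)$. The number of hits is a sum of independent indicators, one for each label. Bernstein's inequality bounds the errors by $2\exp(-cbu/m^2)$, as required.

*Step 4: integer width.* We use the sign of
$$T=\sum_{\text{hits }(i,\beta)}(\xi_i-\beta).$$
Let $\Phi_k$ be the distribution function of $X_k$. Since $\lambda=1$, we have $\sum_k\Phi_k(x)=x$. Given $X_k=x$, the expected rank of $X_k$ is therefore $1+x-\Phi_k(x)$. It follows that
$$ET=\sum_\beta\int_{Z_\beta}\sum_kp_k(x)\big\{x-\beta+\tfrac12-\Phi_k(x)\big\}dx.$$
For the $m$ labels with $p_k(x)>0$, the values of $\Phi_k(x)$ are $(x-\beta+j)/m$. Here $j=0,\dots,m-1$ just to the right of $\beta$, and $j=1,\dots,m$ just to the left. The integrand equals
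$$\frac{\operatorname{sgn}(x-\beta)}{2m}+\Big(1-\frac1m\Big)(x-\beta).$$
Thus $ET\ge cbu/m$ if $F$ fits $P$, and $ET\le-cbu/m$ if $F$ fits $Q$.

Split the $\beta$ into consecutive groups of $m$, the last possibly shorter, and write $T=\sum_jT_j$ accordingly. There are at most $Cb/m$ groups. Each $T_j$ depends only on labels centered within $m$ of its group. Hence the $T_j$ with $j$ in one residue class modulo 3 are independent.

Fix a group, and let $\chi_k$ indicate that $X_k$ lies in one of its sets $Z_\beta$. Then $\sum_kE\chi_k\le Cmu\le C$. We can write $T_j=\sum_k\chi_kV_k$, where $V_k$ is the rank of $X_k$ minus $\beta+1/2$. Given $X_k=x\in Z_\beta$, the variable $V_k$ has bounded mean and is a constant plus at most $m+1$ independent indicators. Under the same conditioning, $\sum_l\chi_l$ has bounded moments of every order. Hoeffding's inequality and the Cauchy–Schwarz inequality give, for $q\ge2$,
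$$E|T_j|^q\le\sum_kE\Big[\chi_k\Big(\sum_l\chi_l\Big)^{q-1}|V_k|^q\Big]\le C_q\,mu\,m^{q/2}.$$
Rosenthal's inequality, applied to each residue class, now yields
$$E|T-ET|^{2p}\le C_p\{(bum)^p+bu\,m^p\}.$$
If $bu\ge1$, Markov's inequality bounds the errors by $C_p\{m^3/(bu)\}^p$. If $bu<1$, that bound is trivial. This completes (N).

*Step 5: correlated errors.* Work in (G), with $d+\sigma<\gamma a$. Among the $i$ with $[i-1,i]\subset A'$, let $N$ count those with $y_i>P(i)$. Let $N_z$ count those with $P(X_i)+z+\sigma e_i>P(i)$, and put $\delta=c_1d/3$. Then $N\le N_\delta$ if $F$ fits $P$, and $N\ge N_{2\delta}$ if $F$ fits $Q$.

Given $e$, the count $N_z$ is a sum of independent indicators with means $g_i(z+\sigma e_i)$, where
$$g_i(t)=\Pr\{P(i)-P(X_i)<t\}.$$
Each $g_i$ is nondecreasing, vanishes for $t\le0$, has Lipschitz constant at most $C/a$, and has slope at least $c/a$ on $[0,ca]$. Using the events $\{0\le e_i\le1\}$ for the lower bound, we obtain
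$$EN_{2\delta}-EN_\delta\asymp bd/a,\qquad EN_{2\delta}\le Cb(d+\sigma)/a.$$
Compare $N$ with the midpoint of $EN_\delta$ and $EN_{2\delta}$. This threshold does not involve the correlations.

For $z\in\{\delta,2\delta\}$, the function $e\mapsto E(N_z\mid e)$ has Lipschitz constant at most $C\sigma\sqrt b/a$. By Gaussian concentration, it deviates from its mean by a quarter of the gap with probability at most $2\exp(-cbd^2/\sigma^2)$. Outside that event, Bernstein's inequality bounds the conditional probability of a further such deviation by $2\exp\{-cbd^2/(ad+a\sigma)\}$. This proves (5.9). □

The tests are combined by the selection rule of Birgé (2006), which goes back to Le Cam (1973).

**Lemma 8.** *In either setting, if $\alpha>1$ and $b\ge K_1m$, then $R(n,m,\sigma)\le C\varepsilon^2$.*

**Proof.** On $A$, run one test from Lemma 7 for each pair in $\mathcal N$ at distance at least $K_2\varepsilon$. Let $\Delta(P)$ be the supremum of $\|P-Q\|$ over those $Q$ preferred to $P$, or zero if there are none. Enumerate $\mathcal N$, and choose the first $\hat P$ with $\Delta(\hat P)\le\inf\Delta+\varepsilon$.

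Suppose that $F$ fits $P_0$. If $\hat P$ and $P_0$ were tested against each other, one of them was preferred. Therefore
$$\|\hat P-P_0\|\le\max\{K_2\varepsilon,\ \Delta(P_0)+\varepsilon\}.$$
At most $C2^{j(r+1)}$ elements of $\mathcal N$ lie within $2^j\varepsilon$ of $P_0$. Lemma 7 with $p=r+4$ gives
$$E\Delta(P_0)^2\le C\varepsilon^2\sum_{j\ge0}2^{j(r+3-p)}\le C\varepsilon^2.$$
Hence $E\|\hat P-F\|^2\le C\varepsilon^2$. Partition $[0,n]$ into intervals of length between $b$ and $2b$, and use this estimator on each. □

### 5.1 Proof of Theorem 1

*Upper bound.* Estimate $F$ by $y_i$ on $(i-1,i]$. By Lemma 1, the risk is at most $C(m/n^2)^{s(\alpha)}$. This settles the case $\alpha\le1$. It also settles $\alpha>1$ with $b<K_1m$, since then $n\varepsilon\ge\sqrt m/K_1$. If $b\ge K_1m$, then $\varepsilon^2\le m/n^2$ and Lemma 8 applies.

*Lower bound.* We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Let $f_\omega$, $\omega\in\{0,1\}^N$, belong to the class. Suppose that, on the $j$th of $N$ disjoint intervals, $f_\omega$ depends only on $\omega_j$, and that its two versions there have squared $L_2$ distance at least $\Delta$. If changing one coordinate changes the law of the data by $H^2\le1$, then the minimax risk is at least $cN\Delta$.

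Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For a length $\ell\le n$, an amplitude $w$ and a small constant $\tau$, put
$$\varphi_\omega(x)=x+\tau w\sum_{j=0}^{\lfloor n/\ell\rfloor-1}\omega_j\,\psi(x/\ell-j),\qquad F_\omega=F_0\circ\varphi_\omega.\tag{5.10}$$
Take $\ell=B/2$, with the following choices:

- If $\alpha>1$, let $B=\max(b,m)$, $w=\min(n\varepsilon,\sqrt m)$ and $F_0(x)=c_0x/n$.
- If $\alpha\le1$, let $B=m$, $w=\sqrt m$ and $F_0(x)=c_0(\sqrt m/n)^\alpha\sin(8\pi x/\sqrt m)$.

For small $\tau$, we have $1/2\le\varphi_\omega'\le2$. The functions $f_\omega$ then belong to $\Lambda^\alpha(M)$ if $c_0=c_0(\alpha,M)$ is small. In the first case this follows from $w/n\le(B/n)^\alpha$. In the second it follows from $|F_0(x)-F_0(x')|\le8\pi c_0(|x-x'|/n)^\alpha$.

In both cases $BI(w)\le1$, by (5.2) and the identity $mI(\sqrt m)=1$. Since $\varphi_\omega$ is increasing, the data are obtained by sorting a configuration with law $\varphi_\omega\mu$ and applying $F_0$. Changing $\omega_j$ from $0$ to $1$ replaces $\varphi_\omega$ by $\varphi_\omega\circ(\mathrm{id}+v)$, where $v(x)=\tau w\psi(x/\ell-j)$. By invariance of $H$ and Lemma 5 with $u=C\tau w$, the two laws of the data satisfy
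$$H^2\le CBI(C\tau w)\le C\tau.$$
Fix $\tau$ so that this is at most one. Adding independent errors cannot increase $H$.

For $\alpha>1$, we have $\Delta\ge c(\ell/n)(w/n)^2$. For $\alpha\le1$, the middle half of a block is shifted by $\tau\sqrt m$. Its length $m/4$ is at least one period of $F_0$, so full periods cover at least half of it. Hence $\Delta\ge c(\ell/n)(m/n^2)^\alpha$. Assouad's lemma gives the lower bounds $c\min(\varepsilon^2,m/n^2)$ and $c(m/n^2)^\alpha$, respectively. □

### 5.2 Proofs of Corollaries 1 and 2

The ratio of the second term of (3.1) to the first is $(m/m_*)^{(2\alpha-1)/(2\alpha+1)}$. The third term is at most the second exactly when
$$m^{\kappa(2\alpha+1)-2\alpha-2}\le n^{\alpha-1},$$
that is, when $m\le m_\kappa$. Since $m_3\le m_2\le m_*$, Corollary 1 follows.

For Corollary 2, apply Theorem 1 with $\rho=1/2$. The third term gives the rate for both widths, with $\kappa=3$ for $m$ and $\kappa=2$ for $m+1/2$. □

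### 5.3 Proof of Theorem 2

Since $b\ge n^{(\alpha-1)/(\alpha+1)}$, Lemma 8 gives the upper bound for large $n$. None of its tests uses the correlations.

For the lower bound, the errors can be written as independent $N(0,1/\Gamma)$ variables plus an independent Gaussian vector. It therefore suffices to treat the former. Use (5.10) with $F_0(x)=c_0x/n$, $\ell=\lceil b/2\rceil$ and $w=n\varepsilon$. These functions belong to the class for small $c_0$, because $w/n=(b/n)^\alpha$.

After rescaling, the observations are the independent variables $\varphi_\omega(X_i)+\nu Z_i$, where the $Z_i$ are standard normal and $\nu=n\sigma/(c_0\sqrt\Gamma)$. Changing one $\omega_j$ affects $\ell$ of them. By Lemma 6, (5.1) and (5.2),
$$H^2\le C\ell I(C\tau w)\le C\tau.$$
For small $\tau$, Assouad's lemma gives risk at least $c\varepsilon^2$. □

### 5.4 Proof of Proposition 1

Use (5.10) with $F_0(x)=c_0x/n$, $\ell=\lceil n^{(2\alpha-2)/(2\alpha+1)}\rceil$ and $w=\ell^{-1/2}$. Then $w/n\le(\ell/n)^\alpha$, so the functions belong to the class. For small $\tau$ we have $\varphi_\omega'\ge1/2$, and the $y_i$ are independent with variances at least $v_n=c_0^2/(48n^2)$.

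The risk of $\hat f=g_0+\sum_iy_ig_i$ is
$$\|E\hat f-f\|_2^2+\sum_i\operatorname{Var}(y_i)\|g_i\|_2^2.$$
It does not increase if the $y_i$ are replaced by independent normal variables with the same means and variance $v_n$. In that model, changing one $\omega_j$ moves $\ell$ means by at most $c_0\tau w/n$, so $H^2\le C\tau^2$. Assouad's lemma gives risk at least $cw^2/n^2\ge c\,n^{-6\alpha/(2\alpha+1)}$. □
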